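# A dichotomy for resource augmentation in the m-dimensional vector packing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given n items with m integer weights each, the m-Dimensional Vector Packing Problem (m-DVPP) asks for the fewest identical bins that hold them. Unless P = NP, it has no asymptotic approximation scheme for m ≥ 2, but such a scheme is known if all capacities except one may be slightly exceeded. We determine exactly which overloads are needed. Throughout, m is fixed, and all guarantees allow an additive number of bins polylogarithmic in the capacities.

Suppose that the overloaded dimensions of each bin must form a member of a given family, closed under taking subsets. Unless P = NP, a scheme exists if and only if the family contains one side of every bipartition of the dimensions. In particular, it suffices that each bin exceeds ⌊m/2⌋ capacities by an arbitrarily small fraction and becomes feasible when ⌊m/2⌋ items are removed. It is NP-hard to lower either number.

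For packings without overloads we derive a randomized algorithm with ratio arbitrarily close to 3/2 for m = 3 and to 11/6 for m = 4, 5. We also show that, for 2 ≤ m ≤ 5 and weights at most 1/h of the capacities, the best ratio is 1 + (1 + o(1))/h unless P = NP. All the algorithmic guarantees hold against the column generation lower bound.

*Keywords:* Vector packing problem; Resource augmentation; Lower bounds; Approximation schemes; Hardness of approximation

## 1. Introduction

In the m-Dimensional Vector Packing Problem (m-DVPP), each of n items has m nonnegative weights and each bin has m capacities. The items must be distributed among as few bins as possible without exceeding any capacity. The case m = 1 is the Bin Packing Problem (BPP), for which Fernandez de la Vega and Lueker [9] gave an asymptotic approximation scheme. Their *linear grouping* technique sorts the items, cuts the list into groups, and rounds up the weights in each group.

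Caprara and Toth [5] stress that no such ordering of the items is available for m = 2. They also observe that the Gilmore–Gomory [10] lower bound $L_B$ is excellent in practice, and leave its worst-case behavior open. Caprara et al. [4] obtain a scheme for instances whose items can be ordered. In general 2-DVPP has none unless P = NP (see Woeginger [16], and Ray [13] for a corrected proof).

For fixed m, Bansal et al. [2] achieve asymptotic ratio $1+\ln m+\varepsilon$, and Sandeep [15] shows hardness within $\Omega(\log m)$. Kulik et al. [11] achieve $4/3+\varepsilon$ for m = 2. The best published ratios for m = 3, 4, 5 are about 2, 2.39 and 2.61, see [3,11].

Schemes become possible under *resource augmentation*, that is, when capacities may be exceeded by a factor $1+\varepsilon$. Chekuri and Khanna [6] use augmentation on all m dimensions. In the work closest to ours, Bansal et al. [3] use it on m − 1 dimensions. This appears to be the limit, since respecting two prescribed capacities is as hard as 2-DVPP.

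This paper shows that half of the capacities can be respected, provided that the half may depend on the bin. More generally, let $M:=\{1,\dots,m\}$, and call a *rule* any nonempty family $\mathscr F$ of subsets of M that is closed under taking subsets. A bin *obeys* $\mathscr F$ if the set of its overloaded dimensions belongs to $\mathscr F$. The rule is *decisive* if

$$D\in\mathscr F\quad\text{or}\quad M\setminus D\in\mathscr F\qquad\text{for every } D\subseteq M. \tag{1}$$

The rule of [3], which protects one fixed dimension, is decisive. So is the rule allowing any $q:=\lfloor m/2\rfloor$ overloads, and so is any rule that assigns nonnegative penalties to the dimensions and allows half of the total penalty.

We let N be the item set, $z_{\rm OPT}$ the optimal value without overloads, and $w_j=(w_j^1,\dots,w_j^m)\ne0$ the weight vector of item j. The data are integer. We scale them so that all capacities are 1 and all weights are multiples of 1/W, where W ≥ 2 is a common multiple of the original capacities. The dimension m is fixed. The symbol plog(W) stands for a quantity at most $\Lambda^c$, where $\Lambda:=\lfloor\log_2W\rfloor+1$ and c depends only on fixed parameters such as m and ε.

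A *scheme* for $\mathscr F$ provides, for every fixed ε > 0, a polynomial-time algorithm that packs N into at most

$$(1+\varepsilon)\,z_{\rm OPT}+\mathrm{plog}(W) \tag{2}$$

bins, each obeying $\mathscr F$ and having all loads at most 1 + ε.

Our main result is that, unless P = NP, *a rule has a scheme if and only if it is decisive* (Theorems 2 and 6). A rule violating (1) contains a copy of 2-DVPP, so the two-dimensional problem is the only obstruction. We also prove that q is exactly the number of surplus items per bin needed to reach (2) (Theorems 3 and 7). For packings without overloads, we obtain ratio $H_{q+1}+\varepsilon$ in expectation, where $H_r:=1+1/2+\dots+1/r$ (Theorem 4). For small items and 2 ≤ m ≤ 5 we obtain a ratio that is optimal to first order (Theorems 5 and 8).

The term plog(W) occurs in all these statements. It is $o(z_{\rm OPT})$ when, for instance, W is polynomial in $z_{\rm OPT}$. The earlier guarantees quoted above have no such term, and we do not know whether it can be removed. Our constants are large, so the algorithms are of theoretical interest only.

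Section 2 introduces two linear programming relaxations, one of them obtained by linear grouping on each dimension separately. Section 3 proves an exchange property and uses it to compare the two. The algorithms are given in Section 4, and the hardness results in Section 5.

## 2. Mathematical formulations

Let $\mathscr S$ be the family of nonempty item sets that fit into a bin. The Gilmore–Gomory Linear Programming (LP) relaxation is

$$z^*:=\min\Big\{\sum_{S\in\mathscr S}\sigma_S:\ \sum_{S\ni j}\sigma_S=1\ (j\in N),\ \sigma\ge0\Big\}, \tag{3}$$

and $L_B:=\lceil z^*\rceil\le z_{\rm OPT}$. For every fixed α > 0, a feasible solution of value at most $(1+\alpha)z^*$ can be found in polynomial time [2].

The *size* $\|w_j\|$ of an item is its largest weight. A set in $\mathscr S$ has total size at most m, so N has total size at most $mz^*$. Next Fit, applied to the sizes, packs any set of total size v into at most 2v + 1 bins without overloads.

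The second relaxation depends on a constant $\alpha\in(0,1/4]$. The notation O(α) hides factors depending only on m. Put

$$k:=\lceil m/\alpha\rceil,\qquad \eta:=\alpha^2/k .$$

An item is *large* if its size exceeds α, and *small* otherwise. A set in $\mathscr S$ has at most k − 1 large items. Let $n_L$ be the number of large items in N.

The *grid* consists of 0, 1 and the numbers $\lfloor(1+\eta)^r\rfloor/W\le1$ for r = 0, 1, …. Let G = plog(W) be an integer, to be specified in Section 3.2. On each dimension, sort the large items by weight. The *breakpoints* of the dimension are the grid points and the weights of every $\lceil n_L/G\rceil$th large item. At most $n_L/G$ large items then lie strictly between two consecutive breakpoints.

Round every weight up to a breakpoint, leaving breakpoints unchanged. Let $\bar w_j$ be the resulting vector and $e_j:=\bar w_j-w_j$ its *error*. Rounding a multiple of 1/W up to the grid multiplies it by at most 1 + η, so $\bar w_j\le(1+\eta)w_j$. The *type* of j consists of $\bar w_j$ and the label large or small. The number T of types occurring in N is plog(W).

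A *pattern* P assigns a multiplicity $P_\tau\ge0$ to each type τ, and the multiplicities of large types must be integer. Its *load* is $\sum_\tau P_\tau\bar w_\tau$. It is an *$\mathscr F$-pattern* if its load is at most 1 + η on every dimension, and the dimensions with load above 1 form a member of $\mathscr F$. For a demand vector b ≥ 0 indexed by types, define

$$Z_{\mathscr F}(b):=\min\Big\{\sum_Px_P:\ \sum_Px_PP\ge b,\ x\ge0\Big\}, \tag{4}$$

where P ranges over the $\mathscr F$-patterns. We identify an item set with its vector of type counts, and use the subscript 0 for the rule {∅}, which allows no overload.

The $\mathscr F$-patterns form a finite union of polytopes. Hence, by LP duality,

$$Z_{\mathscr F}(b)=\max_{\pi\in\Pi_{\mathscr F}}\pi(b),\qquad \Pi_{\mathscr F}:=\{\pi\ge0:\ \pi(P)\le1\text{ for all }\mathscr F\text{-patterns }P\}, \tag{5}$$

where $\pi(b):=\sum_\tau\pi_\tau b_\tau$. We call π a *price* vector. Since $\lfloor1/\|\bar w_\tau\|\rfloor$ copies of type τ form an $\mathscr F$-pattern, every $\pi\in\Pi_{\mathscr F}$ satisfies

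$$0\le\pi_\tau\le2\|\bar w_\tau\|\ \text{ for all }\tau,\qquad\text{and hence}\qquad \pi(S)\le4m\ \text{ for all }S\in\mathscr S. \tag{6}$$

The conversion of (4) into a packing is standard, see [6,9].

**Lemma 1.** *Any $X\subseteq N$ can be packed in polynomial time into $(1+2m\alpha)Z_{\mathscr F}(X)+\mathrm{plog}(W)$ bins that obey $\mathscr F$ and have loads at most 1 + η.*

**Proof.** For $D\in\mathscr F$, let $c_D$ be the vector equal to 1 + η on D and to 1 elsewhere. Consider the pairs (D, a), where a is a multiset of large types with load at most $c_D$. Such a multiset has at most 2k members, so there are plog(W) pairs.

For each pair, introduce a number of bins $x_{D,a}\ge0$ and amounts $f_{D,a,\tau}\ge0$ of the small types, subject to

$$\sum_\tau f_{D,a,\tau}\bar w_\tau\le x_{D,a}\,(c_D-\mathrm{load}(a)).$$

Together with the demand constraints, this expresses (4) as an LP of polynomial size.

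Solve it and open $\lceil x_{D,a}\rceil$ bins for each pair, say B bins in all. Put the large items into the places reserved for their types. Spreading the amounts f evenly gives a fractional assignment of the small items that satisfies mB capacity constraints. At a vertex of this assignment polytope, at most mB items are split. Next Fit packs the split items into $2m\alpha B+1$ further bins. □

## 3. Properties of the lower bound

If two feasible bins swap some of their items, then on each dimension at least one of the two new bins is feasible. We need a version of this remark in which the room gained also pays for the rounding errors, on all dimensions at once. Section 3.1 proves it, using many bins instead of two. Section 3.2 applies it to a solution of (3).

### 3.1. An exchange property

The first lemma is proved by a pigeonhole argument in the style of Hilbert's cube lemma.

**Lemma 2.** *For fixed p and s there is ν = plog(W) with the following property. Given a list of ν vectors in $\{0,\dots,W\}^p$, one can reverse the sign of some coordinates throughout the list, and then find entries $x(\omega)$, $\omega\in\{0,1\}^s$, at distinct places, and vectors $d_1,\dots,d_s\ge0$ with $d_{l+1}\ge8d_l$, such that*

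$$d_l\le x(\omega)-x(\omega')\le3d_l \tag{7}$$

*whenever l is the largest index at which ω and ω′ differ, and $\omega_l=1$.*

**Proof.** Every sequence of r numbers has a weakly monotone subsequence of length at least $\sqrt r$ [7]. Applying this p times and reversing signs, we obtain a sublist of length at least $\nu^{1/2^p}$ that is nondecreasing in every coordinate. It is therefore enough to treat nondecreasing lists.

We use induction on s, with two additional requirements. The entries x(ω) appear in the order of the numbers $\sum_l\omega_l2^l$, and each component of each $d_l$ is zero or a power of two in [1, W]. Call such a structure an s-tree. A 0-tree is a single entry, and we put $d_0:=0$.

Suppose that every nondecreasing list of length $\nu_s$ contains an s-tree. Take $10(\Lambda+1)^{ps}$ consecutive blocks of this length, and find an s-tree in each. Ten of these trees have the same vectors $d_1,\dots,d_s$. In each of them, the last entry minus the first lies between $d_s$ and $3d_s$.

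Let g be the first entry of the tenth tree minus the last entry of the first tree. The eight trees in between give $g\ge8d_s$. Obtain $d_{s+1}$ by rounding each positive component of g down to a power of two, keeping the zeros. Then $d_{s+1}\ge8d_s$.

An entry of the tenth tree minus an entry of the first lies between $g\ge d_{s+1}$ and $g+6d_s\le3d_{s+1}$. These two trees thus form an (s + 1)-tree. □

**Lemma 3.** *There is ν = plog(W) with the following property. For t = 1, …, ν and r = 1, …, k, let $u_r(t)$ and $e_r(t)$ be nonnegative vectors in $\mathbb R^m$. Suppose that the components of $u_r(t)$ are multiples of 1/W, that $\sum_ru_r(t)\le\mathbf 1$, and that*

$$8k\,e_r^i(t)\le|u_r^i(t)-u_r^i(t')|\qquad\text{for all } r,\ i\text{ and } t\ne t'. \tag{8}$$

*Then there are two index sequences $(t_1,\dots,t_k)$ such that, for each dimension i, at least one of them satisfies*

$$\sum_{r=1}^k\big(u_r^i(t_r)+e_r^i(t_r)\big)\le1 .$$

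**Proof.** Let $U_r(t):=u_1(t)+\dots+u_r(t)$ and $U_0(t):=0$. Apply Lemma 2, in units of 1/W, to the vectors $(U_1(t),\dots,U_k(t))$, with p = km and $s=4mk^2$. Identify the selected indices with the strings ω. Write $d_l(r,i)$ for the component of $d_l$ corresponding to $U_r^i$.

We choose levels $l_1,\dots,l_k$ in turn, and put $\delta_r^i:=d_{l_r}(r,i)$. We require that, for each i, any two nonzero members of the sequence $\delta_1^i,\dots,\delta_k^i$ differ by a factor of at least 12k. The nonzero numbers $d_l(r,i)$ grow by a factor of at least 8 from one level to the next. Hence each earlier value $\delta_{r'}^i$ excludes at most $1+\log_8(144k^2)\le4k$ choices of $l_r$. Fewer than s levels are excluded in all, so the choice is possible.

Let $\omega^{(1)}$ be any string, and obtain $\omega^{(r+1)}$ from $\omega^{(r)}$ by flipping bit $l_r$, for r = 1, …, k. Summation by parts gives

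$$\sum_{r=1}^ku_r(\omega^{(r)})=U_k(\omega^{(k+1)})+\sum_{r=1}^k\big(U_r(\omega^{(r)})-U_r(\omega^{(r+1)})\big). \tag{9}$$

Our first sequence is $(\omega^{(1)},\dots,\omega^{(k)})$. The second is obtained by complementing all bits of all strings. Identity (9) holds for the complemented strings as well.

Fix i and let $\delta:=\max_r\delta_r^i$. By (7), for both sequences the rth difference in (9) has absolute value between $\delta_r^i$ and $3\delta_r^i$ on dimension i. Moreover, its signs for the two sequences are opposite.

For one of the sequences, therefore, a difference with $\delta_r^i=\delta$ is at most −δ. Every other difference is at most 3δ/(12k). As $U_k^i\le1$, this sequence satisfies

$$\sum_ru_r^i(t_r)\le1-3\delta/4 .$$

It remains to bound the errors. Take any ω, and let ω′ differ from it in bit 1 only. Since $u_r=U_r-U_{r-1}$ and $d_1(r,i)\le\delta_r^i\le\delta$ for all r, (7) gives $|u_r^i(\omega)-u_r^i(\omega')|\le6\delta$. By (8), $e_r^i(\omega)\le3\delta/(4k)$. The k errors thus add up to at most 3δ/4. The argument includes the case δ = 0. □

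### 3.2. Comparison of the two relaxations

Let σ be a feasible solution of (3), and let z be its value. Two large items j and j′, possibly equal, *clash* if

$$|w_j^i-w_{j'}^i|<8k\max\{e_j^i,e_{j'}^i\}\quad\text{for some } i.$$

Linear grouping with enough groups makes clashes rare.

**Lemma 4.** *Let A ≥ 1 and $G>8m(8k+1)\Lambda(\nu Ak)^2$. Every subfamily of $\mathscr S$ with total σ-value at least z/A contains a list $S_1,\dots,S_\nu$, with repetitions allowed, such that no large item of $S_t$ clashes with a large item of $S_{t'}$ for t ≠ t′.*

**Proof.** Fix i and j′, and consider a large item j with $|w_j^i-w_{j'}^i|<8ke_j^i$. Its weight lies strictly inside an interval between consecutive breakpoints, of some length $\ell>e_j^i$. The whole interval is within distance (8k + 1)ℓ of $w_{j'}^i$.

For each r, at most 4(8k + 1) such intervals satisfy $2^r\le\ell W<2^{r+1}$. There are Λ possible values of r, and each interval contains at most $n_L/G$ large items. Hence there are at most $8m(8k+1)\Lambda n_L^2/G$ ordered clashing pairs.

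Draw $S_1,\dots,S_\nu$ independently from the subfamily, with probabilities proportional to σ. By (3), a draw contains a given item with probability at most A/z. Since $n_L\le kz$, the expected number of clashes between different draws is less than 1. □

Let π satisfy (6). Arrange each $S\in\mathscr S$ in k *positions*. Each of the first k − 1 positions holds one large item or is empty, and the last holds all the small items. The *profile* of S records two data for each position:

(i) its total weight vector, rounded up to the grid;

(ii) its total price, rounded down to a multiple of α/k.

The number of profiles has an upper bound $A_0=\mathrm{plog}(W)$ that depends on neither π nor G. We can now fix G as the least integer allowed by Lemma 4, for $A:=A_0/\alpha$ and the ν of Lemma 3.

Call S *typical* if the sets with its profile have total σ-value at least z/A. The sets that are not typical have total σ-value at most αz.

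**Lemma 5.** *For every typical S there are two patterns, with loads at most 1 + η, whose sets of overloaded dimensions are disjoint. In each of them, the large items correspond one-to-one to those of S. Deleting the counterparts of any set R of large items of S leaves a pattern of price at least*

$$\frac{\pi(S\setminus R)-\alpha}{1+\eta}. \tag{10}$$

**Proof.** Apply Lemma 4 to the sets with the profile of S. Let $u_r(t)$ be the weight vector of position r in $S_t$. Let $e_r(t)$ be the error of the large item in that position, and zero if the position is empty or r = k. Then (8) holds.

For each of the two sequences given by Lemma 3, form a pattern as follows. For r < k, take the large item, if any, in position r of $S_{t_r}$. Add the small items of $S_{t_k}$, each with multiplicity 1/(1 + η). Multiplicities of equal types are added.

The load is at most $\sum_r(u_r(t_r)+e_r(t_r))$, so no dimension is overloaded in both patterns. Moreover, $u_r(t_r)+e_r(t_r)$ is at most the grid vector recorded in the profile. That vector is at most 1 + η times the weight vector of position r in S, so the loads are at most 1 + η.

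Finally, sets with equal profiles have the same empty positions, and the prices of corresponding positions differ by less than α/k. This gives (10). □

**Theorem 1.** *If $\mathscr F$ is decisive, then $Z_{\mathscr F}(N)\le(1+(4m+2)\alpha)z^*$.*

**Proof.** Let σ be optimal in (3), and let π be optimal in (5) for b = N. By (1) and closure under subsets, one of any two disjoint subsets of M belongs to $\mathscr F$. So, for a typical S, one of the patterns of Lemma 5 is an $\mathscr F$-pattern and has price at most 1. With R = ∅, (10) gives $\pi(S)\le1+2\alpha$. Using (6) for the other sets,

$$Z_{\mathscr F}(N)=\sum_S\sigma_S\,\pi(S)\le(1+2\alpha)z^*+4m\alpha z^*.\qquad\square$$

When no overload is allowed, we use the following consequence of Lemma 5 instead.

**Lemma 6.** *Let $\pi\in\Pi_0$ and let S be typical. There are at most q nonempty sets $K_1,K_2,\dots$ of large items of S such that $\pi(S\setminus R)\le1+3\alpha$ for every set R of large items of S that meets all of them. If all weights are at most 1/h for an integer h, and α ≤ 1/(3h), then each of these sets has at least h members.*

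**Proof.** One of the patterns of Lemma 5 overloads at most q dimensions. Multiply its small multiplicities by 1 − α.

Consider a dimension that is still overloaded. The load of the small types on it was less than η/α ≤ α. The large items with rounded weight below η on it contribute less than kη ≤ α. Hence the other large items contribute more than 1 − 2α > 0, and deleting any one of them removes this overload. Their counterparts in S form the set K associated with the dimension.

If R meets all these sets, deleting its counterparts leaves a pattern without overloads, whose price is at most 1. By (10),

$$\pi(S\setminus R)\le\frac{1+\eta}{1-\alpha}+\alpha\le1+3\alpha .$$

Under the additional assumption, each set has more than $(1-2\alpha)h/(1+\eta)\ge(1-3\alpha)h\ge h-1$ members. □

## 4. Approximation algorithms

In each proof below, α is chosen small enough in terms of ε and the other fixed parameters.

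### 4.1. Packings with overloads

**Theorem 2.** *Let $\mathscr F$ be decisive. For every fixed ε > 0, a deterministic polynomial-time algorithm packs N into at most $(1+\varepsilon)L_B+\mathrm{plog}(W)$ bins that obey $\mathscr F$ and have loads at most 1 + ε.*

**Proof.** Apply Lemma 1 with X = N, and use Theorem 1. □

The algorithm only performs linear grouping and rounds an LP solution. The exchanges of Section 3 are needed just for its analysis.

**Theorem 3.** *For every fixed ε > 0, a deterministic polynomial-time algorithm packs N into at most $(1+\varepsilon)L_B+\mathrm{plog}(W)$ bins, each of which exceeds at most q capacities, by at most ε, and becomes feasible when at most q items are removed.*

**Proof.** Apply Lemma 1 and Theorem 1 to the rule $\{D:|D|\le q\}$. The resulting bins have loads at most 1 + η, and hence total size at most 2m.

Suppose that a bin has an overloaded dimension on which all its items weigh less than η. We can greedily form at least 1/(4η) disjoint subsets of the bin, each with weight in [η, 2η) on this dimension. One of them has total size at most 8mη. Taking it out removes the overload.

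Repeat this step as long as possible, hence at most m times per bin, and pack the removed items by Next Fit. The number of bins grows by a factor 1 + O(α), plus one. Every remaining overload is at most η, and can be removed by deleting a single item. □

### 4.2. Packings without overloads

The next algorithm samples from a solution of (3) and packs part of the items by rounding, following Bansal et al. [2]. The idea of accounting separately for sets that have lost their critical items comes from Kulik et al. [11].

**Theorem 4.** *For every fixed ε > 0, a randomized polynomial-time algorithm finds a feasible solution of m-DVPP with expected value at most $(H_{q+1}+\varepsilon)L_B+\mathrm{plog}(W)$.*

**Proof.** Compute a feasible solution σ of (3) with value $z\le(1+\alpha)z^*$. Draw $\rho:=\lceil z\ln(1/\alpha)\rceil$ sets independently, choosing S with probability $\sigma_S/z$. Let $Q_t$ consist of the items first covered by draw t. An item stays uncovered with probability at most α, so Next Fit packs the uncovered items into at most 2mαz + 1 bins in expectation.

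Each $Q_t$ will either get its own bin or join a pool. To decide, solve the LP

$$\min_{o\in[0,1]^\rho}\Big\{\sum_to_t+Z_0\Big(\sum_t(1-o_t)Q_t\Big)\Big\}. \tag{11}$$

Keeping the T demands fixed and passing to an optimal vertex, we may assume that at most T of the $o_t$ are fractional. Open a bin for each $Q_t$ with $o_t>0$, and pack the pool by Lemma 1. By (5) and the minimax theorem, the value of (11) is

$$\max_{\pi\in\Pi_0}F(\pi),\qquad F(\pi):=\sum_t\min\{1,\pi(Q_t)\}.$$

It suffices to bound the expectation of this maximum by $(H_{q+1}+O(\alpha))z+\mathrm{plog}(W)$.

First fix $\pi\in\Pi_0$, and let $N_t$ be the set of items uncovered before draw t. Then

$$\mathbb E F(\pi)=\sum_S\frac{\sigma_S}{z}\,\mathbb E\sum_t\min\{1,\pi(S\cap N_t)\}. \tag{12}$$

For any item set X, the expected number of indices t with $X\cap N_t\ne\emptyset$ is at most $zH_{|X|}$. Indeed, when r > 0 items of X are uncovered, a draw covers r/z of them in expectation. It therefore lowers the potential $H_r$ by at least 1/z in expectation.

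Let S be typical. Lemma 6 gives $R\subseteq S$ with |R| ≤ q and $\pi(S\setminus R)\le1+3\alpha$. Choose a probability vector λ on S with $\pi(\{j\})\le(1+3\alpha)\lambda_j$ for $j\in S\setminus R$. Distinguishing whether or not $N_t$ meets R, we get

$$\min\{1,\pi(S\cap N_t)\}\le(1+3\alpha)\sum_{j\in S}\lambda_j\,\mathbb 1\big[(R\cup\{j\})\cap N_t\ne\emptyset\big].$$

So S contributes at most $(1+3\alpha)H_{q+1}\sigma_S$ to (12). Any other set contributes at most $\pi(S)\sigma_S\le4m\sigma_S$. Hence $\mathbb EF(\pi)\le(H_{q+1}+O(\alpha))z$.

To pass to the maximum, round each $\pi_\tau/\|\bar w_\tau\|$ down to a multiple of α. This keeps π in $\Pi_0$, lowers F by at most 2mαz, and leaves at most $J:=(2/\alpha+1)^T$ price vectors.

Changing one draw moves only items of the old and the new set, so by (6) it changes F(π) by at most 16m. The exponential moment bound for bounded differences [12] then gives

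$$\mathbb E\max F\le\max\mathbb EF+16m\sqrt{\rho\ln J/2},$$

with both maxima taken over the rounded vectors. The last term is at most αz + plog(W). □

For m = 3, in particular, $z_{\rm OPT}\le(3/2+\varepsilon)L_B+\mathrm{plog}(W)$. For m = 4, 5 the factor is 11/6 + ε.

**Theorem 5.** *Let m ≤ 5, and let the integer h ≥ 2 and ε > 0 be fixed. If all weights are at most 1/h, a deterministic polynomial-time algorithm finds a feasible solution of value at most $(h/(h-1)+\varepsilon)L_B+\mathrm{plog}(W)$.*

**Proof.** Let σ be optimal, let $\pi\in\Pi_0$, and let S be typical. Lemma 6 gives at most two sets, which we shrink to exactly h members each.

There are h disjoint sets R meeting both. Indeed, take the common members as singletons, and pair the remaining members of one set with those of the other. The same conclusion is immediate if there are fewer than two sets.

One of these R has price at most π(S)/h, so $\pi(S)\le(1+3\alpha)h/(h-1)$. As in Theorem 1, $Z_0(N)\le(h/(h-1)+O(\alpha))z^*$. Now apply Lemma 1. □

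## 5. Hardness results

We need a hard numerical problem in which almost no bin can be filled exactly. The following lemma is proved in the Appendix.

**Lemma 7.** *For every γ ∈ (0, 1) and every sufficiently large fixed integer κ, the following is NP-hard. Given a list of κB integers of absolute value $B^{O(1)}$, distinguish between these cases:*

(a) *the list can be partitioned into B groups of κ entries, each with sum zero;*

(b) *every collection of disjoint groups of κ entries with sum zero has at most γB members.*

We turn such a list into an instance I of 2-DVPP using opposite perturbations, as in [16]. Let V ≥ 1 be a polynomially bounded integer that is at least every absolute value in the list. An entry ξ becomes an item with weights (κV + ξ, κV − ξ), and both capacities are $\kappa^2V$.

No κ + 1 items fit into a bin, and κ items fit exactly when their entries sum to zero. Hence $z_{\rm OPT}=B$ in case (a). In case (b),

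$$\text{any } B' \text{ feasible bins hold at most }(\kappa-1)B'+\gamma B\text{ items}, \tag{13}$$

and so

$$z_{\rm OPT}\ge\Big(1+\frac{1-\gamma}{\kappa-1}\Big)B. \tag{14}$$

Since W is polynomial in B, we have plog(W) = o(B). Instances with bounded B can be solved by enumeration, so the additive term does not affect the reductions below.

**Theorem 6.** *Unless P = NP, a rule that is not decisive has no scheme.*

**Proof.** Suppose that neither D nor M \ D belongs to $\mathscr F$. Both sets are nonempty, because $\emptyset\in\mathscr F$. Copy the first dimension of I onto all dimensions in D, and the second onto all the others.

An infeasible bin overloads all of D or all of M \ D, and so does not obey $\mathscr F$. A scheme would therefore return feasible packings. By (14) with γ = 1/2, it would distinguish (a) from (b) for small enough ε. □

Theorems 2 and 6 establish the dichotomy. In particular, the rule allowing r overloads per bin has a scheme exactly when r ≥ q, unless P = NP. The number of removed items in Theorem 3 is also optimal.

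**Theorem 7.** *For every m ≥ 2 there is ε > 0 such that, unless P = NP, no polynomial-time algorithm attains (2) with bins that each become feasible when at most q − 1 items are removed.*

**Proof.** Take γ = 1/(2q). Place q copies of I on disjoint pairs of dimensions, with zero weights elsewhere. In case (a), B bins suffice.

In case (b), consider B′ bins as in the statement. Remove at most q − 1 items from each so that they become feasible, and apply (13) to each copy. Counting the items gives

$$q\kappa B\le(q-1)B'+q\big((\kappa-1)B'+\gamma B\big)=(q\kappa-1)B'+B/2 .$$

Thus $B'\ge(1+1/(2q\kappa-2))B$, and ε = 1/(2qκ) has the required property. □

**Theorem 8.** *Let m ≥ 2 and γ ∈ (0, 1), and let h be a sufficiently large fixed integer. Unless P = NP, no polynomial-time algorithm finds feasible solutions of value at most $c\,z_{\rm OPT}+\mathrm{plog}(W)$, with a constant $c<1+(1-\gamma)/h$, for all instances with weights at most 1/h.*

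**Proof.** Take κ = h + 1. The scaled weights of I are at most $(\kappa+1)/\kappa^2\le1/h$. Add m − 2 dimensions with zero weights, and use (14). □

By Theorems 5 and 8, for 2 ≤ m ≤ 5 the best such ratio is 1 + (1 + o(1))/h as h grows.

## Appendix A.

We prove Lemma 7 by a reduction from Label Cover. An instance consists of a biregular bipartite graph, alphabets Σ and Σ′ for its left and right vertices, and a map $\varphi_{ab}:\Sigma\to\Sigma'$ for each edge ab. An edge is satisfied if its map sends the label of a to the label of b.

For every γ > 0, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction γ can. This holds with degrees and alphabet sizes bounded in terms of γ [1,8,14] (see also [15, Theorem 2.7]).

*An auxiliary digraph.* A *link* x consists of two distinct left vertices, a common neighbor b, and a label $\mu\in\Sigma'$. For either left vertex a of x and $\lambda\in\Sigma$, let x(a, λ) be 1 if $\varphi_{ab}(\lambda)=\mu$, and 0 otherwise. Order the two left vertices arbitrarily as (a, a′), and put s(x, a) := 1 and s(x, a′) := −1.

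The digraph has two nodes $a^+$ and $a^-$ for each left vertex a, and B denotes the number of nodes. Each arc e carries an element $\Delta_e$ of a free abelian group. Below, all symbols $g$ and $f$ with distinct subscripts are distinct generators. There are three kinds of arcs.

(i) Each link x, ordered as (a, a′), gives arcs $a^+\to a'^+$ and $a'^-\to a^-$, both with $\Delta_e:=g_x$.

(ii) Each pair (a, λ) gives an arc $a^+\to a^-$ with $\Delta_e:=g_*-\sum_{x\ni a}s(x,a)\,x(a,\lambda)\,g_x$.

(iii) Further arcs $a^+\to a^-$, with $\Delta_e:=g_e$, are added until every node meets exactly κ − 1 arcs. This is possible for all large κ, since $a^+$ and $a^-$ have the same bounded degree.

A label λ at $a^\pm$ *induces* bits $\beta_e$ on the incident arcs. The bit is x(a, λ) on the arc of link x, is 1 on the arc of (a, λ), and is 0 on the other arcs. Arbitrary bits on the arcs at $a^\pm$ satisfy

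$$\sum_{e\text{ leaving }a^\pm}\beta_e\Delta_e-\sum_{e\text{ entering }a^\pm}\beta_e\Delta_e=\pm g_* \tag{15}$$

if and only if they are induced by a label. Indeed, the coefficient of $g_*$ forces exactly one arc of kind (ii) to have bit 1, and the other generators then determine the remaining bits.

*The list.* Each arc e gives two entries (e, β), β ∈ {0, 1}, with values $g_0+f_e+\beta\Delta_e$. Each node $a^\pm$ gives one entry with value

$$-(\kappa-1)g_0-\sum_{e\text{ at }a^\pm}f_e-\sum_{e\text{ entering }a^\pm}\Delta_e\mp g_* .$$

There are κB entries in all.

Consider a group of κ entries with sum zero. The coefficient of $g_0$ shows that it contains exactly one node entry. The coefficients of the $f_e$ show that it contains exactly one entry from each arc at that node. Write this entry as $(e,\beta_e)$ for a leaving arc and as $(e,1-\beta_e)$ for an entering arc. For a group of this form, having sum zero is precisely (15).

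Zero-sum groups thus correspond to labeled nodes. Two of them are disjoint exactly when their nodes differ and their labels induce the same bit on every arc joining these nodes.

*The two cases.* If some labeling satisfies all edges, give the label of a to both $a^+$ and $a^-$. The B groups obtained are disjoint, which is case (a).

Conversely, suppose that there are more than γB disjoint zero-sum groups. For one of the two signs, they label more than a fraction γ of the left vertices. By the arcs of kind (i), any two of these vertices send their labels to the same label at each common neighbor. The right vertices can therefore be labeled so as to satisfy every edge at these left vertices. By regularity, this is more than a fraction γ of all edges. Hence the negative instances of Label Cover give case (b).

*Passing to integers.* In a sum of κ entries, the absolute values of the coefficients add up to at most an integer constant C. Number the generators 1, …, n′, put $E:=2C(n')^C+1$, and replace generator u by the integer $\sum_{p=0}^{C-1}u^pE^p$.

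Suppose that a sum of κ entries, with coefficients $c_u$, is mapped to zero. Each number $\sum_uc_uu^p$ has absolute value below E/2, so all of them vanish, for p = 0, …, C − 1. At most C coefficients are nonzero, and Vandermonde matrices are nonsingular, so all $c_u$ are zero. The zero-sum groups are therefore unchanged, and the integers are bounded by $B^{O(1)}$. □

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[2] N. Bansal, A. Caprara, M. Sviridenko, A new approximation method for set covering problems, with applications to multidimensional bin packing, SIAM J. Comput. 39 (2009) 1256–1278.

[3] N. Bansal, M. Eliáš, A. Khan, Improved approximation for vector bin packing, Proceedings of SODA 2016, pp. 1561–1579.

[4] A. Caprara, H. Kellerer, U. Pferschy, Approximation schemes for ordered vector packing problems, Naval Res. Logist. 50 (2003) 58–69.

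[5] A. Caprara, P. Toth, Lower bounds and algorithms for the 2-dimensional vector packing problem, Discrete Appl. Math. 111 (2001) 231–262.

[6] C. Chekuri, S. Khanna, On multidimensional packing problems, SIAM J. Comput. 33 (2004) 837–851.

[7] P. Erdős, G. Szekeres, A combinatorial problem in geometry, Compositio Math. 2 (1935) 463–470.

[8] U. Feige, A threshold of ln n for approximating set cover, J. ACM 45 (1998) 634–652.

[9] W. Fernandez de la Vega, G.S. Lueker, Bin packing can be solved within 1 + ε in linear time, Combinatorica 1 (1981) 349–355.

[10] P.C. Gilmore, R.E. Gomory, A linear programming approach to the cutting-stock problem, Oper. Res. 9 (1961) 849–859.

[11] A. Kulik, M. Mnich, H. Shachnai, Improved approximations for vector bin packing via iterative randomized rounding, Proceedings of FOCS 2023; arXiv:2205.12828.

[12] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics 1989, Cambridge University Press, Cambridge, 1989, pp. 148–188.

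[13] A. Ray, There is no APTAS for 2-dimensional vector bin packing: Revisited, Inform. Process. Lett. 183 (2024) 106430.

[14] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.

[15] S. Sandeep, Almost optimal inapproximability of multidimensional packing problems, Proceedings of FOCS 2021; arXiv:2101.02854.

[16] G.J. Woeginger, There is no asymptotic PTAS for two-dimensional vector packing, Inform. Process. Lett. 64 (1997) 293–297.
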